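# The Price of Suppressing Oscillation in Accelerated Distributed Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chen, Cai and Xu added momentum to distributed aggregative gradient tracking, saw the squared state error oscillate, and asked why this happens and how to reduce it. We determine the worst-case cost of reducing it. We consider smooth, strongly convex global costs with condition number $\kappa\ge6400$, in arbitrary dimension, on any connected graph of diameter $\Delta$. Local costs may be nonconvex, and aggregation maps may have Lipschitz constant up to the number of agents. Algorithms are deterministic, and each agent evaluates its cost at its current state. Suppose the squared error may never rise by more than $\sigma R^2$, where $R$ is a known bound on the initial error. For $\kappa^{-5/4}\le\sigma\le1$ and $\epsilon\le1/4$, we prove that

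$$\Theta\big(\Delta\sqrt\kappa\,(\sigma^{-1/8}+\log(1/\epsilon))\big)$$

rounds are necessary and sufficient to reach error $\epsilon R$. The lower bound rests on showing that a nearly monotone algorithm has to follow gradient flow. The upper bound uses feedback-controlled momentum and exact sums over a spanning tree. In contrast, for $\kappa^{-2}\le\sigma\le10^{-5}$, the two algorithms of Liu et al. need $\Omega(\sqrt\kappa\,\sigma^{-1/4})$ rounds under every preassigned parameter schedule.

## I. Introduction

In distributed aggregative optimization, the cost of each agent involves its own state and an average over the network. The model was introduced in [2], together with the distributed aggregative gradient tracking (DAGT) method. In applications such as cooperative robotics [3], the states are physical positions, so a method that approaches the solution and then leaves it wastes actual motion.

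Liu et al. [1] combined DAGT with heavy-ball and Nesterov momentum. They proved linear convergence of the resulting algorithms, DAGT-HB and DAGT-NES. In their experiment the faster algorithm had the more oscillatory squared error [1, Fig. 5], and they left the cause and the cure as open questions.

Oscillation has been studied for particular centralized methods. In [4], adaptive restarts were proposed as a heuristic remedy. In [5], peaks in the heavy-ball error were analyzed. In [6], transient peaks of order $\sqrt\kappa$ were established for methods with fixed parameters, and balancing acceleration against transient quality was named as a future direction. Cycles and divergence for fixed-parameter families were studied in [7], [8].

Lower bounds for general algorithms go back to [9], [10]. Their distributed versions [11], [12] give $\Omega(\Delta\sqrt\kappa\log(1/\epsilon))$ rounds for consensus optimization, but they concern only the final error. We know of no published bound that gives the cost of an oscillation budget for general algorithms, even for centralized smooth strongly convex minimization.

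In the model of Section II, with $\kappa\ge6400$ and $\kappa^{-2}\le\sigma\le1$, our contributions are the following.

1. Every deterministic algorithm needs $\Omega(\Delta\sqrt\kappa\,\sigma^{-1/8})$ rounds. Thus no change of momentum rule or tracker removes the oscillation at the accelerated rate.
2. For $\sigma\le10^{-5}$, preassigned schedules for DAGT-HB and DAGT-NES need $\Omega(\sqrt\kappa\,\sigma^{-1/4})$ rounds, even without coupling.
3. A new momentum method matches the general lower bound up to an absolute constant when $\sigma\ge\kappa^{-5/4}$.

Section II fixes the model. Section III proves the lower bounds, Section IV gives the algorithm, and Section V concludes. Three proofs are deferred to the Appendix.

## II. Preliminaries and Problem Setup

### A. Basic Notations

Norms are Euclidean and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The constants in $O$, $\Omega$ and $\Theta$ are absolute, and we make no attempt to optimize them.

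### B. Graph Theory

The $N\ge2$ agents are the vertices of a connected undirected graph $\mathcal G$ of diameter $\Delta$. We number them so that agents $1$ and $N$ are at distance $\Delta$.

### C. Problem Formulations

With $x_i\in\mathbb R^{n_i}$ and $\phi_i:\mathbb R^{n_i}\to\mathbb R^d$, the problem is

$$\min_x f(x)=\sum_{i=1}^N f_i(x_i,u(x)),\qquad u(x)=\frac1N\sum_{i=1}^N\phi_i(x_i).\tag{1}$$

**Assumption 1:** The function $f$ is $m$-strongly convex and $L$-smooth, and its minimizer satisfies $\|x^*\|\le R$. We put $\kappa=L/m$.

**Assumption 2:** The map of $(x,u_1,\dots,u_N)$ with blocks $\nabla_1f_i(x_i,u_i)+\nabla\phi_i(x_i)\frac1N\sum_j\nabla_2f_j(x_j,u_j)$ is $L$-Lipschitz. Each $\nabla_2f_i$ is $L$-Lipschitz. Each $\phi_i$ is differentiable and $N$-Lipschitz.

Apart from naming $R$, these are Assumptions 2–4 of [1] with $L_1=L_2=L$ and $L_3=N$. As in [1], the $f_i$ need not be convex. Our upper bound does not use the constants in Assumption 2.

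**Definition 1 (algorithm):** The initial state is $x_0=0$. In round $k=0,1,\dots$, agent $i$

1. observes $\phi_i$ and $\nabla\phi_i$ at its state $x_{i,k}$;
2. chooses any $u_{i,k}$ and observes the value and gradient of $f_i$ at $(x_{i,k},u_{i,k})$;
3. exchanges arbitrary messages with its neighbors and chooses $x_{i,k+1}$.

All choices are deterministic functions of the agent's history. They may also depend on $\mathcal G$, the dimensions, $m,L,R$, and the tolerances below.

DAGT-HB is such an algorithm. So is DAGT-NES, whose state in this sense is the extrapolated point at which it evaluates gradients.

**Definition 2 (complexity):** $K^*(\sigma,\epsilon)$ is the least $K$ such that, for all dimensions, some algorithm guarantees

$$\|x_K-x^*\|\le\epsilon R,\qquad \|x_k-x^*\|^2\le\|x_j-x^*\|^2+\sigma R^2\quad(0\le j\le k\le K)\tag{2}$$

on every problem satisfying Assumptions 1–2.

The second condition is a quantitative form of quasi-Fejér monotonicity [13]. **Throughout, $\kappa\ge6400$, $\kappa^{-2}\le\sigma\le1$ and $0<\epsilon\le1/4$.** We use the following interpolation theorem.

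**Lemma 1** [14]**:** For finitely many triples $(x_j,g_j,H_j)$, a convex $\Lambda$-smooth function with values $H_j$ and gradients $g_j$ at the points $x_j$ exists if and only if, for all $i,j$,

$$H_i\ge H_j+\langle g_j,x_i-x_j\rangle+\frac{\|g_i-g_j\|^2}{2\Lambda}.\tag{3}$$

## III. Lower Bounds

Rescale so that $m=R=1$, and fix an algorithm that guarantees (2). Put

$$\lambda=\kappa/40,\qquad\Lambda=4\lambda,\qquad\delta=\max\{\sqrt\sigma,1/\Lambda\}\le10\sqrt\sigma.$$

In our instances, $n_1=d$ and $\phi_1(x_1)=Nx_1$. For $i>1$ we take $n_i=1$ and $\phi_i=0$. Thus $u(x)=x_1$. Given functions $H$ and $H_N$ on $\mathbb R^d$, set

$$f_1=\tfrac12\|x_1\|^2+H(x_1)-H_N(x_1),\qquad f_N=\tfrac12x_N^2+H_N(u),\qquad f_i=\tfrac12x_i^2\ \ (1<i<N).\tag{4}$$

Then $f(x)=F(x_1)+\frac12\sum_{i>1}x_i^2$, where $F=\frac12\|\cdot\|^2+H$.

Suppose that $H$ is convex and $8\Lambda$-smooth, $H_N$ is $2\lambda$-smooth, and $\|x^*\|\le1$. Then Assumptions 1–2 hold, since the first map in Assumption 2 has Lipschitz constant at most $1+8\Lambda+4\lambda\le\kappa$. By strong convexity, $\|\nabla H(0)\|\le1$ implies $\|x^*\|\le1$.

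### A. Auxiliary Results

We first show that the algorithm must follow the implicit Euler discretization of gradient flow,

$$y_0=0,\qquad y_p=y_{p-1}+\delta v_p,\qquad v_p=-\nabla F(y_p),\qquad p\le\bar p:=\lfloor1/(8\delta)\rfloor.\tag{5}$$

Monotonicity of $\nabla F$ gives $\|v_p\|\le\|v_{p-1}\|$. So if $\|\nabla H(0)\|\le1$, then $\|v_p\|\le1$ and $\|y_p\|\le1/8$. Denote the Bregman divergence from $y_p$ by

$$B_p(x)=H(x)-H(y_p)-\langle\nabla H(y_p),x-y_p\rangle.$$

**Lemma 2:** Let $\delta\le1/16$. In (4), let $H$ be convex and $\Lambda$-smooth with $\|\nabla H(0)\|\le1$, and let $H_N$ be $2\lambda$-smooth. Suppose that $\|x^*\|\ge3/4$ and $\|v_p\|\ge1/2$ for all $p\le\bar p$. Then there are rounds $0=k_0\le k_1\le\dots\le k_{\bar p}<K$ such that

1. every $x_{1,k}$ with $k\le k_p$ is within $\sqrt\delta$ of one of $y_0,\dots,y_p$;
2. $\sum_{p=1}^{\bar p}B_p(x_{1,k_{p-1}})<2$.

*Proof:* Define

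$$\Gamma_p(x)=H(x)-H(y_p)+\langle y_p,x-y_p\rangle-\frac{\|\nabla H(x)\|^2}{8\Lambda}.$$

Let $k_p$ be the first $k<K$ with $\Gamma_p(x_{1,k})\le\delta$, or $K$ if there is none.

*Step 1: until round $k_p$, the minimizer could be $y_p$.* Take the data of $H$ at the points $x_{1,k}$, $k<k_p$, and add the triple $(y_p,-y_p,\hat H)$ with $\hat H=H(y_p)+1/(8\Lambda)$. We verify (3) with constant $8\Lambda$. Only pairs containing the new triple need checking.

Let $x$ be an old point and $g=\nabla H(x)$. Since $\|g+y_p\|^2\le2\|g-\nabla H(y_p)\|^2+2$, inequality (3) for $H$ gives

$$H(x)+\langle g,y_p-x\rangle+\frac{\|g+y_p\|^2}{16\Lambda}\le\hat H.$$

Since $\|g+y_p\|^2\le2\|g\|^2+2$ and $\Gamma_p(x)>1/\Lambda$, we also have

$$\hat H-\langle y_p,x-y_p\rangle+\frac{\|g+y_p\|^2}{16\Lambda}\le H(x).$$

Replace $H$ in (4) by the interpolant from Lemma 1, keeping $H_N$. The new problem satisfies Assumptions 1–2 and has minimizer $(y_p,0,\dots,0)$. It produces the same states $x_0,\dots,x_{k_p}$.

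The two minimizers are at distance at least $5/8>2\epsilon$, so $k_p<K$. Put $W_p(k)=\|x_{1,k}-y_p\|^2+\sum_{i>1}x_{i,k}^2$. Condition (2) for the new problem gives

$$W_p(k)\le W_p(j)+\delta^2\qquad(j\le k\le k_p).\tag{6}$$

*Step 2: the rounds $k_p$ are ordered.* For any $x$, inequality (3) and $\|\nabla H(y_p)\|\le2$ give $\|\nabla H(x)\|^2\le4\Lambda B_p(x)+8$. Hence

$$\Gamma_p\ge\tfrac12B_p-\langle v_p,x-y_p\rangle-\delta.$$

For $X_p=\frac12\|x-y_p\|^2-\frac12\|x-y_{p-1}\|^2$, this yields

$$X_p\le-\delta\langle v_p,x-y_p\rangle\le\delta\big(\Gamma_p+\delta-\tfrac12B_p\big).\tag{7}$$

The first three terms of $\Gamma_p$ equal $F(x)-F(y_p)-\frac12\|x-y_p\|^2$. Therefore

$$\Gamma_p-\Gamma_{p-1}=D_p-X_p,\qquad D_p:=F(y_{p-1})-F(y_p)\in[\delta/4,\delta].\tag{8}$$

The range follows from the convexity bounds $\delta\|v_p\|^2\le D_p\le\delta\langle v_{p-1},v_p\rangle$.

If $\Gamma_p(x)\le\delta$, then $X_p\le2\delta^2\le D_p$, so $\Gamma_{p-1}(x)\le\delta$. Thus $k_{p-1}\le k_p$. Also $k_0=0$, because $\Gamma_0(0)\le0$.

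*Step 3: summation.* At $x=x_{1,k_{p-1}}$, (7) and (8) give $(1+\delta)X_p\le3\delta^2-\delta B_p/2$. Hence $X_p\le3\delta^2-\delta B_p/4$. By (6), for $k_{p-1}\le k\le k_p$,

$$W_p(k)\le W_{p-1}(k_{p-1})+7\delta^2-\tfrac\delta2B_p(x_{1,k_{p-1}}).$$

Since $W_0(0)=0$, summing gives $W_p(k)\le7p\delta^2\le\delta$. It also bounds the sum in part 2 by $14\delta\bar p<2$. ∎

Next we construct a function whose flow is expensive to follow. The flow advances along one coordinate and meets $M$ chains of springs in turn. Each chain bends it in a new hidden direction. Assume that

$$M:=\lfloor1/(51200\sqrt\delta)\rfloor\ge2,$$

and set

$$\ell=\frac1{64M},\qquad n=\lfloor\sqrt{\lambda\ell}/4\rfloor,\qquad a=\frac1{\sqrt{32Mn}}.$$

Then $800\sqrt\delta\le\ell\le1600\sqrt\delta$. Since $\lambda\ell\ge200/\sqrt\delta$, we also have $n\ge\sqrt{\lambda\ell}/5\ge6$.

Take orthonormal vectors $e_0$ and $e_{j,i}$, for $1\le j\le M$ and $1\le i\le2n$. Write $t=\langle e_0,x\rangle$, $\zeta_{j,i}=\langle e_{j,i},x\rangle$ and $\zeta_{j,0}=a(t-j\ell)$. Define

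$$H(x)=-t+\frac\lambda2\sum_{j=1}^M\Big[(\zeta_{j,0}-\zeta_{j,1})_+^2+\sum_{i=1}^{2n-1}(\zeta_{j,i}-\zeta_{j,i+1})^2\Big].\tag{9}$$

Let $H_N$ collect the terms with odd $i$. Both $H_N$ and $H-H_N$ are convex and $2\lambda$-smooth, the latter because $Ma^2\le1$. Moreover $\nabla H(0)=-e_0$.

**Lemma 3:** For (9), we have $\|x^*\|\ge3/4$ and $\langle e_0,v_p\rangle\ge1/2$ for $p\le\bar p$. Let $p_j$ be the first index with $t(y_{p_j})\ge j\ell$. If $1\le j\le M$, $p_j+\ell/\delta\le p\le\bar p$, and $\zeta_{j,i}(x)=0$ for all $i\ge n$, then

$$B_p(x)\ge\frac{\ell}{76800M}.$$

*Proof:* See Appendix A.

Say that chain $j$ is *activated* in the first round $k'_j$ with $t(x_{1,k'_j})>j\ell$, and put $k'_j=\infty$ if there is no such round. The next lemma combines the resisting oracle of [9] with the splitting of a chain between two agents from [11], [12].

**Lemma 4:** If $d\ge2K+2Mn+3$, the vectors $e_{j,i}$ can be chosen so that, for $k\le K$ and $i\ge1$, we have $\zeta_{j,i}(x_{1,k})=0$ whenever $k<k'_j$ or $i\ge(k-k'_j)/\Delta+3$.

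*Proof:* See Appendix B.

### B. Main Result

**Theorem 1:** In the setting of Section II, on every connected graph,

$$K^*(\sigma,\epsilon)=\Omega\Big(\Delta\sqrt\kappa\,\big(\sigma^{-1/8}+\log(1/\epsilon)\big)+\sigma^{-1/2}\Big).$$

*Proof:* It suffices to bound $K$ below by each term separately.

*The term $\Delta\sqrt\kappa\,\sigma^{-1/8}$.* If $M<2$, then $\sigma$ is bounded below by a constant, and the logarithmic term proved next suffices. Otherwise use (9) with the vectors from Lemma 4. By Lemma 3, Lemma 2 applies.

The increments of $t(y_p)$ lie in $[\delta/2,\delta]$. Thus $t(y_{\bar p})\ge1/32\ge(M+2)\ell$, so $p_0,\dots,p_{M+2}$ exist. They satisfy $t(y_{p_j})\le j\ell+\delta$ and $p_{j+1}-p_j\ge\ell/\delta-1\ge\ell/(2\delta)$.

Put $T_j=k_{p_j}$. For $k\le T_{j-1}$, part 1 of Lemma 2 gives

$$t(x_{1,k})\le(j-1)\ell+\delta+\sqrt\delta\le j\ell.$$

Hence $k'_j>T_{j-1}$.

Call $j\in\{1,\dots,M\}$ *fast* if $T_{j+2}-T_{j-1}\le(n-3)\Delta$. For a fast $j$, Lemma 4 gives $\zeta_{j,i}(x_{1,k})=0$ for all $i\ge n$ and $k\le T_{j+2}$. By Lemma 3, the indices $p\in(p_{j+1},p_{j+2}]$ then contribute at least

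$$\frac{\ell}{2\delta}\cdot\frac{\ell}{76800M}>\frac4M$$

to the sum in part 2 of Lemma 2. These index sets are disjoint, so fewer than $M/2$ values of $j$ are fast. Therefore

$$3K\ge\sum_{j=1}^M(T_{j+2}-T_{j-1})\ge\frac M2(n-3)\Delta=\Omega\big(\Delta\sqrt{\lambda/\ell}\big).$$

Since $\ell=\Theta(\sigma^{1/4})$, this is the claimed bound.

*The logarithmic term.* This is the classical argument [10]–[12]. Take one chain with $n=\lceil K/\Delta\rceil+2$ and

$$H=\frac\lambda2\sum_{i=0}^{2n-1}(\zeta_i-\zeta_{i+1})^2,$$

where $\zeta_0>0$ is the constant for which $\|x^*\|=1$. Split it as before. The proof of Lemma 4, with activation in round 0, gives $\zeta_i(x_{1,K})=0$ for $i>n$.

The minimizer has $\zeta_i^*\propto\cosh((2n+\frac12-i)\omega)$, where $2\cosh\omega-2=1/\lambda$. Thus $\omega\le\lambda^{-1/2}$ and $e^{-\omega}\zeta^*_i\le\zeta^*_{i+1}\le\zeta^*_i$. It follows that

$$\epsilon^2\ge\sum_{i>n}(\zeta_i^*)^2\ge\tfrac12e^{-2n\omega}.$$

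So $K/\Delta+3\ge\frac34\sqrt\lambda\log(1/\epsilon)$, which suffices because $\lambda\ge160$.

*The term $\sigma^{-1/2}$.* Take $d=1$, $H(x)=-x$ and $H_N=0$. Let $0=r_0<\dots<r_l$ be the successive record values of $x_{1,k}$, up to the first that is at least $3/4$. Let $I_q$ be the value of $\sum_{i>1}x_{i,k}^2$ when $r_q$ is first reached.

For $q<l$, adding $\frac\Lambda2(x-r_q)_+^2$ to $H$ moves the minimizer to some $r_q^*\in[r_q,\min\{1,r_q+\delta\}]$. It leaves the states unchanged up to and including the next record. By (2),

$$(r_{q+1}-r_q^*)^2+I_{q+1}\le I_q+2\delta^2.$$

Summing and applying the Cauchy–Schwarz inequality gives $3/4\le r_l\le(1+\sqrt2)l\delta$. Finally, $l\le K$. ∎

**Remark 1:** Deleting the terms $\sum_{i>1}x_{i,k}^2$ from these proofs shows that Theorem 1 also holds when only the rise of $\|x_{1,k}-x_1^*\|^2$ is restricted. A single agent's squared error is the quantity plotted in [1, Fig. 5]. Evaluation at the current state is essential: agents that could probe their costs elsewhere would solve the problem first and then move once.

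For the algorithms of [1], the exponent is at least twice as large.

**Theorem 2:** Let $\kappa^{-2}\le\sigma\le10^{-5}$. Run DAGT-HB or DAGT-NES from rest, with time-varying step sizes and momentum coefficients fixed before the run. Suppose that (2) holds for all problems satisfying Assumptions 1–2 in which no $f_i$ depends on $u$. Then $K=\Omega(\sqrt\kappa\,\sigma^{-1/4})$.

*Proof:* See Appendix C.

## IV. Slack-Controlled Momentum

Now rescale so that $L=R=1$ and $m=1/\kappa$. We describe the method for the global vector $x$ and distribute it in the proof of Theorem 3.

For each $x$ put

$$g(x)=\nabla f(x),\qquad z(x)=x-g(x),\qquad U(x)=f(x)-\tfrac12\|g(x)\|^2-f(x^*).$$

Inequality (3) reads $U(x')\ge U(x)+\langle g(x),z(x')-z(x)\rangle$. Hence the convex function

$$h(y)=\sup_x\{U(x)+\langle g(x),y-z(x)\rangle\}$$

satisfies $h(z(x))=U(x)$, $g(x)\in\partial h(z(x))$ and $\min h=h(x^*)=0$. At $z=z(x)$, smoothness and strong convexity give

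$$h(z)\ge f(z)-f(x^*)\ge\frac{\|z-x^*\|^2}{2\kappa},\qquad\|z-x^*\|\le\|x-x^*\|.\tag{10}$$

For $z$ of the form $z(x)$, call $(z,w,P)$ a *certificate* with *slack* $P$ if

$$h(y)\ge h(z)+\langle w,y-z\rangle-P\qquad\text{for all }y.$$

Necessarily $P\ge0$. Taking $y=x^*$, and then using (10), gives

$$\langle w,z-x^*\rangle\ge h(z)-P,\qquad h(z)\le2P+2\kappa\|w\|^2.\tag{11}$$

So an infinitesimal move along $-w$ can increase the error only when $P>h(z)$. Maintaining an averaged gradient with its slack is an idea from conjugate and aggregate subgradient methods [15], [16]. Here the slack sets the momentum.

A *step with horizon* $\tau\ge1$ moves the agents to $x=z-(\tau-1)w$ and computes

$$g=\nabla f(x),\qquad z'=x-g,\qquad\xi=\langle g-w,z'-z\rangle.\tag{12}$$

*Averaging with parameter* $\nu\ge1$ then sets

$$z^+=z',\qquad w^+=w+(g-w)/\nu,\qquad P^+=(1-1/\nu)(P+\xi).\tag{13}$$

With constant $\nu=\tau$, this is Nesterov's iteration with momentum $1-1/\tau$.

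An *epoch* has parameters $b\ge6400$ and $\bar\tau\in[\sqrt b,b/80]$. Put $c=b/\bar\tau\ge80$. The epoch starts from a certificate with $\|w\|\le1$ and $P\le b/2$, and has two phases.

**Phase I.** While $\|w\|>1/4$, take a step with horizon $\tau=(b-P)/c$ and update as follows.

- **(a)** If $\xi\le c\tau/4$, average with $\nu=\tau-\xi/c$.
- **(b)** Otherwise, starting from $z^0=z'$, compute $g^l=\nabla f(z^{l-1})$ and $z^l=z^{l-1}-g^l$ for $l=1,2,\dots$, until $\langle g^l,z^l-z\rangle\le\tau$. Set $z^+=z^l$, $w^+=w+(g-w)/\tau$ and $P^+=P+c\tau/8$.

**Phase II.** While $P>b/8$, step and average with $\tau=\nu=4\sqrt b$.

### A. Auxiliary Results

Write $r=w-g$ and $\tilde P=P+\xi$. Then $z'-z=r-\tau w$ and

$$\xi=\tau\langle w,r\rangle-\|r\|^2\le\tau^2\|w\|^2/4.\tag{14}$$

**Lemma 5:** Let $(z,w,P)$ be a certificate. For any $x$, let $z'=z(x)$, $g=g(x)$ and $\xi=\langle g-w,z'-z\rangle$. Then $(z',w,P+\xi)$, $(z,g,P+\xi)$ and the triple (13) are certificates.

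*Proof:* For the first, insert $h(z)\ge h(z')+\langle g,z-z'\rangle$ into the given certificate. For the second, insert $h(z')\ge h(z)+\langle w,z'-z\rangle-P$ into the subgradient inequality at $z'$. The third is a convex combination of the first and $(z',g,0)$. ∎

Phase I is governed by the two quantities

$$E=\tfrac12\|w\|^2+c/\tau,\qquad S=h(z)-P.$$

Let $\theta=E-E^+$ be the decrease of $E$ in one iteration.

**Lemma 6:** Phase I maintains a certificate with $P<b$, $E\le5/2$, $\|w\|^2\le5$ and $32\le\tau\le\bar\tau$. Each iteration has $\theta\ge0$ and

$$S^+\le S-\tau/32+\tau^+/64+17b\theta.\tag{15}$$

In case (a), $\theta\ge P^+/\bar\tau^3$. In case (b), at most $30\bar\tau^3\theta/b$ gradients are used.

*Proof:* Initially $\tau\ge\bar\tau/2$, so $E\le\frac12+2b/\bar\tau^2\le\frac52$. As long as $\tau>0$ and $E\le5/2$, we have $\|w\|^2\le5$ and $\tau\ge2c/5\ge32$. Also $\tau\le\bar\tau$, since $P\ge0$. We proceed by induction.

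*Case (a).* Here $\nu\ge3\tau/4$. By Lemma 5, $\tilde P=b-c\nu$ lies in $[0,b)$, so $\nu\le\bar\tau$, and the new triple is a certificate. Its horizon is $\tau^+=\nu+\tilde P/(c\nu)\in(0,\bar\tau]$. From (14) and $c/\nu-c/\tau=\xi/(\tau\nu)$,

$$\theta=\|r\|^2\Big(\frac1{\tau\nu}-\frac1{2\nu^2}\Big)+\frac c\nu-\frac c{\tau^+}\ge\frac{\|r\|^2}{3\tau\nu}+\frac{\tilde P}{\nu^2\tau^+}.\tag{16}$$

This gives $\theta\ge P^+/\bar\tau^3$.

Next, $h(z')\le h(z)+\langle g,z'-z\rangle$ implies

$$S^+\le S+\langle w,r-\tau w\rangle+\frac{\tilde P}\nu\le S-\frac\tau2\|w\|^2+\frac{\|r\|^2}{2\tau}+\frac{\tilde P}\nu.$$

By (16), $\|r\|^2/(2\tau)\le b\theta$ and $\tilde P/\nu\le\sqrt{b\tau^+\theta}\le\tau^+/64+16b\theta$. Since $\|w\|>1/4$, (15) follows.

*Case (b).* Here $\tau^+=7\tau/8$, and (14) gives $\frac12\|w^+\|^2\le\frac12\|w\|^2-\xi/\tau^2$. Hence

$$\theta\ge\frac c{4\tau}-\frac c{7\tau}\ge\frac c{10\tau}.$$

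Let $\rho_l=\|z^l-z\|$. Since $z'=z-\tau w^+$, we have $\rho_0^2\le5\tau^2$. Moreover,

$$\rho_{l-1}^2\ge\rho_l^2+2\langle g^l,z^l-z\rangle.$$

Each failure of the stopping test thus lowers $\rho_l^2$ by more than $2\tau$. The iteration therefore uses at most $5\tau/2+2\le3\tau\le30\bar\tau^3\theta/b$ gradients.

At the final index,

$$\langle g^l-w^+,z^l-z\rangle\le\min\{\tau,(5\tau^2-\rho_l^2)/2\}+\sqrt5\rho_l\le8\tau.$$

For the last inequality, use the first entry of the minimum when $\rho_l\le3\tau$ and the second otherwise.

By Lemma 5 and convex combination, $(z,w^+,P+\xi/\tau)$ is a certificate, and $\xi/\tau\le5\tau/4$ by (14). Applying Lemma 5 again moves it to $z^l$ with slack at most $P+10\tau\le P^+$. Finally, $h(z^l)\le h(z)+\tau$ by the stopping test. So $S^+\le S-9\tau$, which implies (15). ∎

The *total rise* of a sequence of points is the sum of the positive increments of its squared distance to $x^*$.

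**Lemma 7:** An epoch that starts with $h(z)=h_0$ ends with a certificate satisfying $\|w\|\le1/2$ and $P\le b/8$. It uses

$$O\big((h_0+b)/\bar\tau+\bar\tau^3/b\big)$$

gradients, and its total rise is $O(b^2)$.

*Proof:* In Phase I, $S\ge-b$ and $\sum\theta\le5/2$. Over consecutive iterations, $\sum\tau^+\le\sum\tau+\bar\tau$. Summing (15) over any such run gives

$$\sum\tau\le64(S_{\rm first}+44b).\tag{17}$$

Iterations of type (a) with $P^+\le b/2$ have $\tau^+\ge\bar\tau/2$. By (17), there are $O((h_0+b)/\bar\tau)$ of them. By Lemma 6, all other iterations together use $O(\bar\tau^3/b)$ gradients.

Gradient steps cause no rise, by (10). By (11), the move from $z$ to $z-(\tau-1)w$ changes the squared error by at most

$$-2(\tau-1)S+\tau^2\|w\|^2.\tag{18}$$

In Phase I this is nonpositive when $S\ge b$, and it never exceeds $3b\tau$. Applying (17) from the first iteration with $S<b$ bounds the total rise by $O(b^2)$.

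In Phase II, let $E'=\frac12\|w\|^2+P/\tau^2$. Initially $E'\le\frac1{32}+\frac1{16}<\frac18$. By (13) and (14), each step lowers $E'$ by

$$\frac{\|r\|^2}{2\tau^2}+\frac{\tilde P}{\tau^3}\ge\frac{P^+}{\tau^3}.$$

Hence $\|w\|\le1/2$ and $P\le2b$ throughout. Every step but the last has $P^+>b/8$, so there are $O(\sqrt b)=O(\bar\tau^3/b)$ steps. By (18), each causes a rise of $O(b^{3/2})$. ∎

### B. Main Result

An epoch *at scale $G$* is the above routine applied to the function $G^{-2}f(G\,\cdot)$ and the certificate $(z/G,w/G,P/G^2)$. This rescaling preserves $L$ and $m$. For integers $j$ and a small absolute constant $c_0\in(0,1]$, set

$$G_j=\frac{2^{-j}}\kappa,\qquad Q_j=\kappa\min\{1,2^j\},\qquad b_j=\kappa\min\Big\{1,\frac{c_0\sqrt\sigma\,2^j}{2+|j|}\Big\},\qquad\bar\tau_j=\min\Big\{(Q_jb_j)^{1/4},\frac{b_j}{80}\Big\}.$$

The sequence $b_j$ is nondecreasing, and $b_j\le Q_j$. Let $j_0$ be the least $j$ with $b_j\ge6400$, and let $J=\max\{j_0,\lceil\log_2(3/\epsilon)\rceil\}$.

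> **Algorithm 1: Slack-controlled momentum**
>
> 1. Take unit gradient steps from $0$ until $\|g(x)\|\le G_{j_0}$. Set $(z,w,P)=(z(x),g(x),0)$.
> 2. For $j=j_0,\dots,J-1$, run an epoch at scale $G_j$ with parameters $(b_j,\bar\tau_j)$.
> 3. Move to $z$ and stay there.

**Theorem 3:** Under Assumption 1 and the parameter ranges of Section II, Algorithm 1 has total rise at most $\sigma R^2$ and reaches error $\epsilon R$ in

$$O\Big(\Delta\big[\sqrt\kappa\,(\sigma^{-1/8}+\log(1/\epsilon))+\sigma^{-1/2}\log^2\kappa\big]\Big)$$

rounds, with messages of $O(d)$ real numbers.

*Proof:* For $j\ge j_0$ we have $\sqrt{b_j}\le\bar\tau_j\le b_j/80$. By Lemma 7, epoch $j$ ends with $\|w\|\le G_{j+1}$ and $P\le b_jG_j^2/8\le b_{j+1}G_{j+1}^2/2$. This is the input condition of the next epoch.

*Rise and accuracy.* The total rise is

$$O\Big(\sum_jb_j^2G_j^2\Big)=O\Big(c_0^2\sigma\sum_j(2+|j|)^{-2}\Big),$$

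which is at most $\sigma$ for small $c_0$. In particular, $\|z-x^*\|\le\sqrt2$ throughout. On entering scale $G_j$, the two inequalities in (11) therefore give

$$h(z)/G_j^2\le b_j+2\min\{1/G_j,\kappa\}\le3Q_j.$$

At $j=J$, (10) yields $\|z-x^*\|^2\le6\cdot4^{-J}\le\epsilon^2$.

*Gradient count.* Put $\pi_j=Q_j/b_j$. Since $\bar\tau_j^4\le Q_jb_j$, Lemma 7 bounds the cost of epoch $j$ by

$$O(Q_j/\bar\tau_j)=O\big(\sqrt{Q_j}\,\pi_j^{1/4}+\pi_j\big).$$

For $j\le0$, we have $Q_j=2^j\kappa$ and $\pi_j=(2+|j|)/(c_0\sqrt\sigma)$. For $j>0$, we have $Q_j=\kappa$ and $\pi_j=\max\{1,(2+j)2^{-j}/(c_0\sqrt\sigma)\}$. Also $|j_0|=O(\log\kappa)$, because $\sigma\ge\kappa^{-2}$. Summing over the epochs gives the bracket in the theorem.

In step 1, the optimality gap after $k$ steps is $O(1/k)$ [10], and each step lowers $f$ by at least $\|g\|^2/2$. So step 1 uses $O(1/G_{j_0})$ gradients. By minimality of $j_0$, this is $O(\sigma^{-1/2}\log\kappa)$.

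*Distributed implementation.* Each agent stores its own blocks of the vectors. A breadth-first spanning tree computes and broadcasts a sum in $O(\Delta)$ rounds. One gradient requires the sums $\sum_i\phi_i(x_i)$ and $\sum_i\nabla_2f_i(x_i,u(x))$, and the tests require $O(1)$ further scalar sums. The agents stay still while these are computed. ∎

**Corollary 1:** Let $\kappa\ge6400$, $\kappa^{-5/4}\le\sigma\le1$ and $0<\epsilon\le1/4$. On every connected graph,

$$K^*(\sigma,\epsilon)=\Theta\big(\Delta\sqrt\kappa\,(\sigma^{-1/8}+\log(1/\epsilon))\big).$$

*Proof:* In this range, $\sigma^{-1/2}\log^2\kappa\le\sigma^{-1/8}\kappa^{15/32}\log^2\kappa=O(\sqrt\kappa\,\sigma^{-1/8})$. Combine Theorems 1 and 3. ∎

**Remark 2:** Theorem 1 restricts only the largest rise, whereas Theorem 3 controls the sum of all rises. The two notions therefore have the same order of complexity in this range. For $\kappa^{-2}\le\sigma<\kappa^{-5/4}$, our bounds agree within a factor $O(\Delta\log^2\kappa)$.

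## V. Conclusion

For deterministic methods that evaluate costs at the agents' states, oscillation of the kind reported in [1] is a necessary consequence of acceleration in the worst case. An algorithm that nearly avoids it must follow gradient flow, and following the flow can cost more than finding the minimizer. In the range of Corollary 1, the exact price is an additive $\Delta\sqrt\kappa\,\sigma^{-1/8}$ rounds, up to a constant. Preassigned schedules for DAGT-HB and DAGT-NES cannot attain this exponent, but momentum chosen by feedback does. It remains open to close the gap for very small $\sigma$, and to obtain the factor $\Delta$ with convex local costs and aggregation constants independent of $N$.

## VI. Appendix

### A. Proof of Lemma 3

Let $\hat e=e_0+a\sum_{j,i}e_{j,i}$, so that $\|\hat e-e_0\|=1/4$. We have $F(\hat e)=\frac1{32}-\frac12$ and $F(x)\ge\frac12(t-1)^2-\frac12$. Hence the minimizer of $F$ has $t\ge3/4$.

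Translation along $\hat e$ changes no spring, so $\langle\nabla H,\hat e\rangle=-1$ everywhere. Since $v_p+y_p=-\nabla H(y_p)$,

$$\langle e_0,v_p\rangle\ge1-\tfrac18-\tfrac14\cdot\tfrac98>\tfrac12.$$

Fix $j$. Write $V_i(p)=\langle e_{j,i},v_p\rangle$, with $V_0(p)=a\langle e_0,v_p\rangle\ge a/2$ and $V_{2n+1}=V_{2n}$. Subtracting the gradients at $y_{p-1}$ and $y_p$ gives, for $1\le i\le2n$,

$$(1+\delta)V_i+\delta\lambda\big[\chi_i(V_i-V_{i-1})+(V_i-V_{i+1})\big]=V_i(p-1),\tag{19}$$

where the left side is evaluated at $p$. Here $\chi_i=1$ for $i\ge2$, and $\chi_1\in[0,1]$ is a difference quotient of the positive-part function.

The matrix of (19) is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative. Since $V_i(0)=0$ for $i\ge1$, all $V_i(p)$ and $\zeta_{j,i}(y_p)$ with $i\ge1$ are nonnegative.

Summing coordinates of $v_p+y_p=-\nabla H(y_p)$ gives

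$$\lambda(\zeta_{j,i}-\zeta_{j,i+1})(y_p)=\sum_{l=i+1}^{2n}\big(V_l(p)+\zeta_{j,l}(y_p)\big),\tag{20}$$

with the positive part on the left when $i=0$.

For $p\ge p_j$ we have $\zeta_{j,0}(y_p)\ge0$. If $\zeta_{j,0}(y_p)<\zeta_{j,1}(y_p)$, then (20) with $i=0$ forces $\zeta_{j,1}(y_p)=0$, a contradiction. So we may take $\chi_1=1$ for all $p>p_j$.

Now fix $p$ with $\eta:=(p-p_j)\delta\in[\ell,1/8]$. Let $\psi_i=i(4n+1-i)/(2\lambda)$. Then

$$\psi_0=0,\qquad\psi_{2n+1}=\psi_{2n},\qquad\lambda(2\psi_i-\psi_{i-1}-\psi_{i+1})=1,\qquad0\le\psi_i\le3n^2/\lambda\le\ell/4.$$

For $0\le q\le p-p_j$, define $\underline V_i(q)=\frac a{2\eta}(q\delta-2\psi_i)$. When this is substituted into (19), the left side minus the right side equals

$$\frac{a\delta}{2\eta}(q\delta-2\psi_i-1)\le0.$$

Also $\underline V_i(0)\le0$ and $\underline V_0(q)\le a/2$. By induction, $V_i(p_j+q)\ge\underline V_i(q)$. In particular, $V_i(p)\ge a/4$.

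By (20), $\lambda(\zeta_{j,i}-\zeta_{j,i+1})(y_p)\ge a(2n-i)/4$. Every term of (9) is convex, so $B_p(x)$ is at least the contribution of the links $n\le i<2n$ of chain $j$. These links vanish at $x$. Therefore

$$B_p(x)\ge\frac{a^2}{32\lambda}\sum_{l=1}^nl^2\ge\frac{a^2n^3}{96\lambda}=\frac{n^2}{3072M\lambda}\ge\frac\ell{76800M}.\qquad∎$$

### B. Proof of Lemma 4

Only the answers to agents $1$ and $N$ depend on the vectors $e_{j,i}$. The relevant queries are $x_{1,k}$ and $u_{N,k}$, for $0\le k\le K$.

Process these queries in turns $q=1,2,\dots$. Turn $q$ contains the rounds $(q-2)\Delta\le k<q\Delta$ of agent $1$ if $q$ is odd, and of agent $N$ if $q$ is even. A query in round $k$ depends on the other agent's answers only up to round $k-\Delta$, and those belong to earlier turns. So each query is determined when it is processed.

Fix $e_0$ in advance. Fix $e_{j,1}$ when chain $j$ is activated, before answering that query. At the start of each later turn, fix the next vector of that chain, if one remains. After the last query, fix all remaining vectors. Choose each new vector orthogonal to all vectors and queries seen so far, which the dimension permits.

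During a turn of agent $1$, each activated and unfinished chain has an odd number of fixed vectors. During a turn of agent $N$, it has an even number. Hence each link of such a chain that belongs to the querying agent involves only fixed vectors or only unfixed ones.

Links of the second kind have zero value and gradient at the query, whichever vectors are chosen later. The same holds for all links of a chain that is not yet activated. Thus every answer is well defined and agrees with the final function.

Suppose that round $k'_j$ of agent $1$ lies in turn $q'$, and that round $k\ge k'_j$ lies in turn $q$. At most $q-q'+1<(k-k'_j)/\Delta+3$ vectors of chain $j$ are fixed when $x_{1,k}$ is processed. All the others are orthogonal to $x_{1,k}$. Before activation, none is fixed. ∎

### C. Proof of Theorem 2

Use (4) with $H_N=0$. The gradient trackers then vanish, and agents $i>1$ stay at zero. Writing $x_k$ for the state of agent $1$, both algorithms take the form

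$$x_k=-\sum_{l<k}\alpha_{kl}\nabla F(x_l)$$

with preassigned scalars $\alpha_{kl}$.

Here $\delta\le1/200$ and $\lambda\delta\ge1/4$. Put $n=\lceil\sqrt{\lambda\delta}\rceil\le2\sqrt{\lambda\delta}$ and $a=n^{-1/2}$, and use coordinates $(t,\zeta_1,\dots,\zeta_n)$.

For $H=-t$, the run has the form $x_k=r_ke_0$, with $r_K\ge3/4$. Fix $j$ with $\bar r:=\max_{l\le j}r_l<3/4$, and consider instead $H=-t+\mathcal E$, where

$$\mathcal E=\frac\lambda2\Big[(a(t-\bar r)-\zeta_1)_+^2+\sum_{i=1}^{n-1}(\zeta_i-\zeta_{i+1})^2+\zeta_n^2\Big].$$

This $H$ is convex and $\Lambda$-smooth, with $\nabla H(0)=-e_0$. The two runs agree through round $j$. Afterwards at most one new coordinate becomes nonzero in each round, so $\zeta_n(x_k)=0$ for $k\le j+n$.

For $\hat e=(1,a,\dots,a)$ we have $\langle\nabla F(x),\hat e\rangle=\langle x,\hat e\rangle-1+\lambda a\zeta_n$. Induction gives

$$\langle x_k,\hat e\rangle=r_k\qquad(k\le j+n).$$

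Write the new minimizer as $(\bar r+\eta,\zeta^*)$. Comparing its value with $F(\bar re_0)$ gives $0\le\mathcal E\le\eta$ at the minimizer. By the Cauchy–Schwarz inequality along the chain, $a\eta$ and each $|\zeta_i^*|$ are at most $2\sqrt{n\eta/\lambda}$. Thus both $\eta$ and $\|\zeta^*\|$ are at most $4n^2/\lambda\le16\delta$.

The state $\bar re_0$ was visited by round $j$, and its error is at most $23\delta$. By (2), all later states have error at most $24\delta$. Since $\|\hat e\|=\sqrt2$,

$$r_k\le\bar r+67\delta\qquad(j\le k\le\min\{j+n,K\}).$$

The running maximum of $r_k$ therefore gains at most $67\delta$ in $n$ rounds, until it reaches $3/4$. Hence $\lceil K/n\rceil\ge1/(90\delta)$, and

$$K\ge\frac n{180\delta}=\Omega\big(\sqrt\kappa\,\sigma^{-1/4}\big).\qquad∎$$
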